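# THE PRICE OF A FROZEN SLOPE PALETTE: HOW MANY FIXED BRANCHES REPLACE ONE LEARNED COEFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One learned coefficient can be worth exponentially many fixed-sign branches. A multi-bias ReLU unit with frozen coefficients can move its knots, but it draws its slopes from a finite palette. We ask how many branches such units need in order to pass a $d$-dimensional input, with asymptotically no distortion, through a frozen Gaussian network of width $n\ge d$ and growing depth. With learned coefficients, one branch suffices. With the best fixed coefficients, the answer is $\Theta(1+d^3/n^2)$ for all $d\le n$. With alternating signs, it is $\exp\Theta(d^3/n^2)$ whenever $d^3\ge n^2\ln n$. At full width the three counts are $1$, $\Theta(n)$ and $2^{\Theta(n)}$. Below the threshold, every placement of the knots has distortion exponential in depth. Above it, an explicit rule keeps the distortion bounded in probability at all depths, and deep networks approximate any linear map of $\mathbb R^d$ up to scale. The rule uses one layer to make about $n/d$ neurons of the next layer blind to all but the weakest input directions, and then amplifies those neurons.

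## 1 INTRODUCTION

A restriction that is severe for one neuron may be harmless in a network. Anonymous (2027) observes that freezing the coefficients of a multi-bias unit confines its slopes to their subset sums. For the pattern $(1,-1,1)$ this *palette* is $\{-1,0,1,2\}$. That paper removes the restriction by learning the coefficients. Yet $L$ frozen layers of width $n$ offer $4^{nL}$ combinations of these slopes, and more branches offer more. How many fixed branches does a deep network need to do the work of one learned coefficient?

We answer this for a basic task: preserving the geometry of the input. The answer comes from a balance of three quantities. A Gaussian layer spreads the logarithms of $d$ singular values at rate about $d/n$. The $n$ slopes of a layer can repair about $n/d$ directions, so each direction waits about $d^2/n$ layers for its turn. By then it has fallen behind by a factor $\exp\Theta(d^3/n^2)$, and recovering it takes slopes with about $d^3/n^2$ bits. A well-chosen fixed coefficient supplies one bit. Alternating signs supply $\log_2(K+1)$ bits in total.

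The lower bound is a first-moment argument. The main work is the matching construction, which must use a constant fraction of all available bits at every precision.

Our contributions are:

1. We determine the number of fixed branches required, up to an absolute constant, for every width and input dimension.
2. We show that alternating signs are exponentially less efficient than binary coefficients.
3. We give an explicit rule, looking one layer ahead, that controls the distortion uniformly in depth.

## 2 PALETTES AND DISTORTION

**Definition.** A $K$-branch unit is $f(z)=\sum_{j=1}^K a_j\,\mathrm{ReLU}(z+b_j)$. Its palette $\mathcal P$ is the set of subset sums of $a_1,\dots,a_K$. Thus $|\mathcal P|\le2^K$, and $|\mathcal P|=K+1$ for alternating signs $a_j=(-1)^{j+1}$.

Let $W_1\in\mathbb R^{n\times d}$ and $W_2,W_3,\ldots\in\mathbb R^{n\times n}$ have i.i.d. centered Gaussian entries. The network $F_L:[0,1]^d\to\mathbb R^n$ applies $W_1,\dots,W_L$ in turn, each followed by one unit per channel. Its *distortion* is the supremum of $|F_L(x)-F_L(x')|/|x-x'|$ divided by the infimum. Let $\Delta_L$ be the least distortion over all biases, which may differ between channels and depend on the weights.

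A fixed coefficient vector *carries* $d$ dimensions if $\Delta_L\to1$ in probability as $L\to\infty$. Write $K_{\rm fix}(n,d)$ for the least length of such a vector and $K_\pm(n,d)$ for the least length of an alternating one. With learned coefficients, we also minimize over each channel's coefficients.

Below, $\kappa$ is the ratio of extreme singular values, infinite if the columns are dependent. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Lemma 1** (Reduction to slopes). *For fixed coefficients,*

$$\Delta_L=\min\kappa(D_LW_L\cdots D_1W_1),\tag{1}$$

*where the $D_\ell$ are diagonal with entries in $\mathcal P$. Each such product is the linear part of a network that is affine on the cube.*

*Proof.* Any network is affine on some open set, with a Jacobian of this form, and its distortion is at least that Jacobian's condition number. Conversely, preactivations are bounded. Placing a chosen subset of knots to the left of their range and the rest to the right realizes any subset sum as a slope. Do this layer by layer. □

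We use (1) to define $\Delta_L$ for any finite slope set. It is unchanged if the weights are rescaled, and nonincreasing if the slope set grows or input columns are deleted.

**Theorem 1** (The branch count). *For all $1\le d\le n$,*

$$c\Big(1+\frac{d^3}{n^2}\Big)\le K_{\rm fix}(n,d)\le C\Big(1+\frac{d^3}{n^2}\Big),$$

$$c\,e^{d^3/(54n^2)}\le K_\pm(n,d)\le C\sqrt{n/d}\;e^{Cd^3/n^2}.$$

*With learned coefficients, one branch carries all $n$ dimensions.*

## 3 SMALL PALETTES COLLAPSE FOR EVERY CHOICE OF KNOTS

**Theorem 2** (Exponential distortion). *Let $|\mathcal P|\ge2$ and $r=\lceil(2n^2\ln|\mathcal P|)^{1/3}\rceil$. If $d>3r$, then with probability at least $1-\delta$, simultaneously for all $L$,*

$$\Delta_L\ge\delta^{1/r^2}\exp\Big(\frac{(d-3r)L}{2n}\Big).$$

Appendix A.1 gives the proof. It follows that even subexponential distortion requires $d\le3r$, and hence

$$\ln|\mathcal P|\ge\frac{(d-3)^3}{54n^2}\ge\frac{d^3}{54n^2}-\frac16.\tag{2}$$

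At width 2048, for example, the pattern $(1,-1,1)$ carries at most 681 dimensions. Carrying all 2048 with alternating signs takes more than $10^{16}$ branches.

## 4 THE SILENCE-AND-AMPLIFY RECIPE

For positive integers $p,\lambda$, put

$$\mathcal P_{p,\lambda}=\{j\in\mathbb Z:|j|<4^p\}\cup\{\lambda\}.$$

### 4.1 MANY DIRECTIONS PER BLOCK

Process the layers in pairs. Designate $k\asymp n/d$ neurons in the second layer, and require them to ignore the $d-k$ strongest singular directions of the current Jacobian. These are $k(d-k)$ linear equations in the $n$ slopes of the first layer. We choose a solution that responds strongly to the $k$ weakest directions, round it to the palette, and give the designated neurons the large slope $\lambda$.

The difficulty is that the first-layer slopes depend on the weights and also act on all the other directions. We show that they harm those directions no more, up to a constant, than an untuned layer does.

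**Proposition 1** (Bounded distortion). *There are absolute constants $\rho,C_0>0$ with the following property. Let $n^{2/3}\le d\le\rho n$, and set*

$$k=\lfloor\rho n/d\rfloor,\qquad p=\lceil C_0d^3/n^2\rceil,\qquad\lambda=2^p\lceil\sqrt k\rceil.$$

*For the slope set $\mathcal P_{p,\lambda}$ and every even $L$, we have $\Delta_L\le(80d/\delta)^p$ with probability at least $1-\delta$.*

Appendices A.2 and A.3 give the proof.

### 4.2 ONE DIRECTION PER BLOCK

At full width, a pair of layers treats one extreme singular direction, shrinking or stretching it as needed.

**Proposition 2** (Full width). *For $d=n$ there is $p\le Cn$ such that, for the slope set $\mathcal P_{p,1}$, the sequence $(\Delta_{2L})_L$ is bounded in probability.*

Appendix A.4 gives the proof. In both propositions, boundedness in probability extends to odd depths. A final layer with unit slopes multiplies $\kappa$ by at most the condition number of an $n\times d$ Gaussian matrix.

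## 5 BOUNDED DISTORTION GIVES EVERY LINEAR MAP

**Proposition 3** (Density up to scale). *Suppose $\{0,\pm1\}\subset\mathcal P$ and $(\Delta_L)$ is bounded in probability. Fix $\varepsilon>0$ and an invertible $d\times d$ matrix $A$ with $\|A\|=1$. With probability tending to one as $L\to\infty$, some product in (1) has its last $n-d$ rows zero and a top block $B$ satisfying $\big\|B/\|B\|-A\big\|<\varepsilon$. In particular, $\Delta_L\to1$ in probability.*

The proof, in Appendix A.5, controls the network from both ends and joins the two parts at a favorable stretch of layers.

*Proof of Theorem 1.* The lower bounds follow from (2) and $K\ge1$. For the upper bounds, put $d'=\max(d,\lceil n^{2/3}\rceil)$. If $d'\le\rho n$, apply Proposition 1 in dimension $d'$. Otherwise apply Proposition 2, noting that $n\le\rho^{-3}d'^3/n^2$.

After deleting input columns and applying Proposition 3, we find that $\mathcal P_{p,\lambda}$ carries $d$ dimensions for some $p\le C(1+d^3/n^2)$ and $\lambda\le2^{p+1}\sqrt{n/d}$. This set lies in the palette of the $2p+2$ coefficients

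$$(1,2,4,\dots,2^{2p-1},-4^p,\lambda).$$

It also lies in the palette of $2\max(4^p,\lambda)$ alternating signs. A single learned coefficient can take any of its values. □

## 6 LIMITS OF THE RESULT

The theorem concerns Gaussian weights without skip connections. It makes no claim about pretrained weights, and with orthogonal weights there would be no distortion to repair. We construct the knots and do not show that AdamW finds them.

Proposition 1 is quantitative at every even depth, but we have no useful rate in Proposition 3. For alternating signs, the factor $\sqrt{n/d}$ leaves a gap when $d^3$ is much smaller than $n^2\ln n$.

## 7 RELATED WORK

**Tuning frozen networks.** The slope palette, and the comparison of fixed with learned coefficients, come from Anonymous (2027), which analyzes the palette of a single unit. Giannou et al. (2023) reproduce a width-$d$ network by tuning real gains in a frozen network of width $d^2$, or in a narrower one with skip connections. We borrow their observation that the gains between two frozen matrices can be found from a linear Khatri–Rao system. Burkholz (2024) extends gain tuning to convolutional networks and trades width against depth. Williams et al. (2025) prove universality with biases alone as the width grows. These works use real gains or unbounded width. Theorem 1 determines how many bits of slope are needed at each given width.

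**Products of random matrices.** Newman (1986) computed the Lyapunov exponents of Gaussian products, which give the spreading rate above. Pennington et al. (2017) showed that Gaussian initialization fails to give dynamical isometry at large depth. Hanin & Nica (2020) and Haas et al. (2026) study products interleaved with random or fixed gates. Our diagonal factors are optimized after the weights are seen. The lower bound rests on an identity of Furstenberg & Tzkoni (1971).

**Control with few bits.** The balance between instability and available bits is in the spirit of data-rate theorems (Nair & Evans, 2004), and our drift arguments are of a standard type (Hajek, 1982). Waiting for favorable layers is a depthwise version of the search for favorable neurons in Williams et al. (2025).

## 8 CONCLUSION

In a frozen Gaussian network, depth compensates for frozen coefficients only when the palette is large enough, and the required size is of order $1+d^3/n^2$ bits per channel. Binary coefficients pay about one branch per bit, alternating signs pay exponentially, and a learned coefficient supplies all the bits at once. The leading constant remains open.

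## A PROOFS

For a random matrix, write $\operatorname{Var}\Gamma=\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2$. We use the following standard facts.

- **Gaussian matrices** (Muirhead, 1982; Davidson & Szarek, 2001). A standard Gaussian $X\in\mathbb R^{n\times d}$ factors as $QR$, with $Q$ a uniform orthonormal frame independent of the upper triangular $R$. The entries $R_{ii}\sim\chi_{n-i+1}$ are independent. For $n>d+1$, $\mathbb E(X^\top X)^{-1}=I/(n-d-1)$. The least singular value of $X$ is below $\sqrt n-\sqrt d-x$ with probability at most $e^{-x^2/2}$.
- **Variance bounds** (Boucheron et al., 2013). The Poincaré inequality gives $\operatorname{Var}g(\zeta)\le\mathbb E|\nabla g(\zeta)|^2$ for standard Gaussian $\zeta$ and locally Lipschitz $g$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le\sum_j\mathbb E\|\Gamma-\Gamma_j\|_F^2$ when $\Gamma$ is a function of independent variables and $\Gamma_j$ does not depend on the $j$th.
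- **Matrix inequalities** (Bhatia, 1997). For $0<\theta\le1$, the map $S\mapsto\operatorname{tr}S^\theta$ is concave on positive definite matrices. For invertible $A,B$, the ordered vector of log singular values of $AB$ is majorized by the sum of those of $A$ and $B$.

Weights are standard Gaussian except in Appendix A.4.

### A.1 Proof of Theorem 2

For a matrix $B$ with $d$ independent columns, let $V_j(B)$ be the volume spanned by the first $j$ columns. Put

$$Z(B)=V_r(B)V_{d-r}(B)/V_d(B).$$

This is the product of the first $r$ diagonal entries in the QR factorization divided by the product of the last $r$. Hence $Z(B)\le\kappa(B)^r$, and $Z(BR)=Z(B)Z(R)$ for invertible upper triangular $R$. Set $Z(B)^{-1}=0$ if the columns are dependent.

The Furstenberg–Tzkoni formula for the ellipsoid $\{x:|Bx|\le1\}$ states that

$$\mathbb E\,V_j(BO)^{-d}=V_d(B)^{-j}$$

for Haar-distributed $O\in O(d)$. By Cauchy–Schwarz, $\mathbb E Z(BO)^{-d/2}\le1$. Since $r\le d/2$, also $\mathbb EZ(BO)^{-r}\le1$.

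Let $X=QR$ be standard Gaussian and let $D$ be any fixed diagonal matrix. Since $Q$ and $QO$ have the same law,

$$\mathbb EZ(DX)^{-r}=\mathbb EZ(DQ)^{-r}\;\mathbb EZ(R)^{-r}\le\prod_{j=n-r+1}^{n}\frac{\Gamma(\frac{j-r}2)\,\Gamma(\frac{j-d+2r}2)}{\Gamma(\frac j2)\,\Gamma(\frac{j-d+r}2)}.$$

The logarithm of the $j$th factor is

$$-\int_0^{r/2}\!\!\int_0^{(d-2r)/2}(\ln\Gamma)''\Big(\frac{j-d+r}2+x+y\Big)\,dy\,dx\le-\frac{r(d-2r)}{2n},$$

because $(\ln\Gamma)''(x)\ge1/x\ge2/n$ on this range. By the choice of $r$, there are at most $e^{r^3/(2n)}$ diagonal matrices with entries in $\mathcal P$. Therefore

$$\sum_D\mathbb EZ(DX)^{-r}\le e^{-\gamma},\qquad\gamma=\frac{r^2(d-3r)}{2n}.$$

If a partial product is $J=Q'R'$, then $Z(DWJ)=Z(DWQ')Z(J)$, and $WQ'$ is standard Gaussian given the earlier weights. Thus

$$e^{\gamma L}\sum_{D_1,\dots,D_L}Z(D_LW_L\cdots D_1W_1)^{-r}$$

is a nonnegative supermartingale starting at one. With probability at least $1-\delta$ it never exceeds $1/\delta$. It is at least $e^{\gamma L}\Delta_L^{-r^2}$, which proves the theorem. □

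### A.2 One silence-and-amplify block

Split $\mathbb R^d=\mathbb R^k\oplus\mathbb R^m$, where $m=d-k$. For positive definite $M$, let $\alpha_1,\alpha_2$ be the mean diagonal entries of the two diagonal blocks of $M$. Let $\beta_1,\beta_2$ be those of $M^{-1}$. Since $(M^{-1})_{22}\succeq M_{22}^{-1}$, we always have $\alpha_2\beta_2\ge1$.

**Lemma 2** (One block). *There are absolute constants $0<\rho\le1/100$ and $p_0$ such that the following holds. Let $n^{2/3}\le d\le\rho n$, $k=\lfloor\rho n/d\rfloor$, $p\ge p_0$ and $\lambda=2^p\lceil\sqrt k\rceil$. Let $X\in\mathbb R^{n\times d}$ and $W'\in\mathbb R^{n\times n}$ be independent standard Gaussian matrices. With probability at least $1/2$, there are diagonal $D,D'$ with entries in $\mathcal P_{p,\lambda}$ for which the Gram matrix $M$ of $D'W'DX$ is positive definite and*

$$\alpha_1/\alpha_2\le C4^p,\qquad\alpha_2\beta_1\le C4^{-p},\qquad\alpha_2\beta_2\le1+Cd/n.\tag{3}$$

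*Proof.* The constants in the moment estimates below do not depend on $\rho$ or $p$. The hypotheses give

$$n\ge\rho^{-3},\qquad1\le k\le\rho n^{1/3},\qquad km\le\rho n,\qquad k/d\le\rho d/n.$$

**Step 1: the slopes.** Write the rows of $X$ as $x_i=(v_i,y_i)\in\mathbb R^k\oplus\mathbb R^m$. Let $u_i\in\mathbb R^k$ consist of the first $k$ entries of column $i$ of $W'$. Let $\Pi$ be the orthogonal projector onto

$$\mathcal N=\Big\{z\in\mathbb R^n:\sum_iz_iu_iy_i^\top=0\Big\},$$

so that $\operatorname{tr}(I-\Pi)\le\rho n$. Put

$$\zeta_i=\langle u_i,v_i\rangle/|u_i|,\qquad z=\Pi\zeta.$$

The vector $\zeta$ is standard Gaussian and independent of $\mathcal F=\sigma(u_i,y_i:i\le n)$. Given $\mathcal F$, we have $z_i\sim N(0,\Pi_{ii})$.

Let $h=2^{-p}$ and $R=(4^p-1)h\ge1/(2h)$, and let $\phi$ clip to $[-R,R]$. Round each $\phi(z_i)$, independently and without bias, to a neighboring odd multiple $t_i$ of $h$. Take

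$$D=h^{-1}\operatorname{diag}(t_i),\qquad D'=\operatorname{diag}(\lambda I_k,I_{n-k}).$$

The quantities in (3) are scale invariant, so we may normalize the Gram matrix as

$$M=H+\frac{\lambda^2}{n(n-k)}Y^\top Y,\qquad Y=(Y_1,Y_2)=\Big(\sum_it_iu_iv_i^\top,\ \sum_it_iu_iy_i^\top\Big).$$

Here $H$ comes from the last $n-k$ rows of $W'$. Given everything else, it is the empirical second-moment matrix of $n-k$ independent samples from $N(0,G)$, where $G=\frac1n\sum_it_i^2x_ix_i^\top$.

**Step 2: a variance bound.** Let $T_i$ be a matrix-valued function of $(u_i,y_i)$. For either choice $\omega_i=t_i^2$ or $\omega_i=t_i\zeta_i$, we claim that

$$\operatorname{Var}\sum_i\omega_iT_i\le Cn\,\mathbb E\max_i\|T_i\|_F^2.\tag{4}$$

We average over the rounding, then over $\zeta$, then over $\mathcal F$, and bound the variance from each stage.

The roundings are independent and $\mathbb E[\omega_i^2\mid\mathcal F]\le C$. They contribute at most $C\sum_i\mathbb E\|T_i\|_F^2$.

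After averaging over the rounding, $\omega_i$ becomes $\psi(z_i)$ or $\phi(z_i)\zeta_i$. Here $\psi$ interpolates $x^2$ linearly between the odd multiples of $h$ in $[-R,R]$ and is constant outside. It is flat on $[-h,h]$ and satisfies $|\psi'(x)|\le4|x|$. For scalars $c_i$, the $\zeta$-gradients of $\sum_ic_i\psi(z_i)$ and $\sum_ic_i\phi(z_i)\zeta_i$ are

$$\Pi(c_i\psi'(z_i))_i\qquad\text{and}\qquad\Pi(c_i\phi'(z_i)\zeta_i)_i+(c_i\phi(z_i))_i.$$

Both have mean square at most $C\sum_ic_i^2$. The Poincaré inequality, applied entrywise, again gives $C\sum_i\mathbb E\|T_i\|_F^2$.

Finally, $\mathbb E[\zeta_i\mid z_i,\mathcal F]=z_i$. Hence $\mathbb E[\omega_i\mid\mathcal F]=\Psi(\Pi_{ii})$, where $\Psi(s)$ is the mean of $\psi(x)$, or of $x\phi(x)$, for $x\sim N(0,s)$. Both integrands have derivative at most $4|x|$ in modulus. So $\Psi$ is 2-Lipschitz and $0\le\Psi\le3$ on $[0,1]$.

Let $\Pi^j$ project onto $\mathcal N\cap e_j^\perp$. It does not depend on $(u_j,y_j)$, and $\Pi-\Pi^j$ is a projector of rank at most one. The diagonal of that projector is nonnegative and sums to at most one, so

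$$\Big\|\sum_i\Psi(\Pi_{ii})T_i-\sum_{i\ne j}\Psi(\Pi^j_{ii})T_i\Big\|_F\le5\max_i\|T_i\|_F.$$

Efron–Stein completes the proof of (4).

**Step 3: the designated neurons see the first block.** Rotating all $u_i$ and $v_i$ by one orthogonal matrix preserves their law, fixes $\Pi$ and $\zeta$, and conjugates $Y_1$. Thus $\mathbb EY_1=\nu I$, with

$$k\nu=\mathbb E\sum_i|u_i|\,t_i\zeta_i=\mathbb E\sum_i|u_i|\,\Pi_{ii}\,\mathbb P(|z_i|\le R\mid\mathcal F)$$

by Gaussian integration by parts. The last probability is at least $1/2$. Also $\mathbb E|u_i|\ge\sqrt{k/3}$, while Cauchy–Schwarz gives $\mathbb E\sum_i|u_i|(1-\Pi_{ii})\le n\sqrt{\rho k}$. For small $\rho$ it follows that

$$n/(4\sqrt k)\le\nu\le n/\sqrt k.$$

Write $v_i=\zeta_iu_i/|u_i|+v_i^\perp$. Given $\mathcal F,\zeta,t$, the $v_i^\perp$ are independent and centered, so they contribute at most $Cnk^2$ to $\operatorname{Var}Y_1$. Apply (4) to the remaining part, with $T_i=u_iu_i^\top/|u_i|$ and $\mathbb E\max_i|u_i|^2\le C(k+\ln n)$. Since $k\le\rho n^{1/3}$,

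$$\operatorname{Var}Y_1\le Cn(k^2+\ln n)\le C\rho\nu^2.\tag{5}$$

**Step 4: they nearly ignore the second block.** Since $z\in\mathcal N$, we have $Y_2=\sum_i(t_i-z_i)u_iy_i^\top$. The rounding errors are independent and centered, with variance at most $h^2$. The clipping part $\sum_i(\phi(z_i)-z_i)u_iy_i^\top$ is odd in $\zeta$, hence centered. By the Poincaré inequality, its conditional mean square is at most

$$\sum_i|u_i|^2|y_i|^2\,\mathbb P(|z_i|>R\mid\mathcal F)\le4h^2\sum_i|u_i|^2|y_i|^2.$$

Therefore

$$\mathbb E\|Y_2\|_F^2\le5h^2nkm\le Ch^2k\nu^2.\tag{6}$$

**Step 5: the other neurons do little harm.** Rotational invariance in the $y_i$ gives $\mathbb EG_{22}=\mu I$, with $\mu\le3$. Apply (4) with $T_i=y_iy_i^\top$ and $\mathbb E\max_i|y_i|^4\le C(m+\ln n)^2\le Cm^2$. This gives $\operatorname{Var}G_{22}\le Cm^2/n$. Gaussian sampling adds at most $2\mathbb E(\operatorname{tr}G_{22})^2/(n-k)\le Cm^2/n$. Together with $\mathbb Et_i^2|v_i|^2\le Ck$, this yields

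$$\mathbb E\|H_{22}-\mu I\|_F^2\le Cm^2/n,\qquad\mathbb E\operatorname{tr}H_{11}\le Ck.\tag{7}$$

We also need a lower bound on $H$. Adding the projection, clipping and rounding errors gives $\mathbb E|t-\zeta|^2\le C(\rho+h^2)n$. Hence, for $\eta>0$,

$$\mathbb E\#\{i:|t_i|<\eta\}\le2\eta n+C(\rho+h^2)n/\eta^2.$$

Fix $\eta=10^{-6}$, then take $\rho$ small and $p_0$ large. With probability at least $0.99$, at most $n/1000$ indices have $|t_i|<\eta$.

There are at most $e^{n/100}$ ways to delete at most $n/1000$ rows of $X$. Each remaining matrix has least singular value at least $\sqrt n/2$, except with probability $e^{-n/18}$. So $G\succeq\eta^2I/4$ with probability at least $0.98$. Applying the same singular value bound to the sampling step gives $H\succeq cI$ with probability at least $0.9$.

**Step 6: the traces.** Use (5)–(7) and Markov's inequality, with $\rho$ small. Each of the following five events has probability at least $0.9$:

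$$\|Y_1-\nu I\|\le\nu/2,\qquad\|Y_2\|_F^2\le Ch^2k\nu^2,\qquad H\succeq cI,$$

$$\|H_{22}-\mu I\|_F^2\le Cm^2/n,\qquad\operatorname{tr}H_{11}\le Ck.$$

Assume all five. Since $\lambda^2\nu^2/(n(n-k))\asymp h^{-2}$,

$$\alpha_1\le Ch^{-2},\qquad c\le\alpha_2\le\tfrac1m\operatorname{tr}H_{22}+Ck/m\le C.$$

Put $N=Y_1^{-1}Y_2$ and $\tilde Y=(I_k,N)$. Then $\|N\|_F^2\le Ch^2k$ and $\|M^{-1}\|\le C$. Also $M\succeq ch^{-2}\tilde Y^\top\tilde Y$, so $\|\tilde YM^{-1/2}\|\le Ch$. Writing $(I_k,0)=\tilde Y-(0,N)$ gives

$$k\beta_1=\|(I_k,0)M^{-1/2}\|_F^2\le Ch^2k.$$

By the block inverse formula, $(M^{-1})_{22}-M_{22}^{-1}$ is positive semidefinite of rank at most $k$, and its norm is at most $\|M^{-1}\|$. Since $M_{22}\succeq H_{22}$, we obtain $\beta_2\le\frac1m\operatorname{tr}H_{22}^{-1}+Ck/m$.

Finally, the eigenvalues $\sigma_i\ge c$ of $H_{22}$ satisfy

$$\frac{\operatorname{tr}H_{22}\operatorname{tr}H_{22}^{-1}}{m^2}-1=\frac1{2m^2}\sum_{i,j}\frac{(\sigma_i-\sigma_j)^2}{\sigma_i\sigma_j}\le\frac Cm\|H_{22}-\mu I\|_F^2\le\frac{Cd}n.$$

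As $k/m\le d/n$, all of (3) follows. □

### A.3 Proof of Proposition 1

**Moments of a block.** Use the slopes of Lemma 2 when they exist, and unit slopes otherwise. Put $\theta=1/p$. We claim that, for large $C_0$,

$$\mathbb E(\alpha_1/\alpha_2)^\theta\le6,\qquad\mathbb E(\alpha_2\beta_1)^\theta\le\frac34,\qquad\mathbb E(\alpha_2\beta_2)^\theta\le1+\frac k{8d}.\tag{8}$$

On the successful event, the three integrands are at most $5$, $1/3$ and $1+C\theta d/n$.

For unit slopes, normalize $M=X^\top W'^\top W'X/n^2$. Without conditioning on failure, this matrix has $\mathbb E\alpha_i=1$ and $\mathbb E\beta_i=(n/(n-d-1))^2\le1+Cd/n$. By $\alpha_2\beta_2\ge1$, concavity of $x^{2\theta}$ and the AM–GM inequality, its three integrands are at most

$$1+\theta(\alpha_1+\beta_2),\qquad1+\theta(\alpha_2+\beta_1),\qquad1+\theta(\alpha_2+\beta_2-2).$$

The terms multiplying $\theta$ are nonnegative, so restricting them to the failure event only lowers their expectations. The expectations in (8) are therefore at most $5+C\theta$, $2/3+C\theta$ and $1+C\theta d/n$. Since $k\ge\rho n/(2d)$ and $\theta\le n^2/(C_0d^3)\le1/C_0$, this proves (8).

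**The potential.** Let $J$ be the current product, initially $I_d$, and let $S=J^\top J$. Define

$$\tau_\pm=\operatorname{tr}S^{\pm\theta},\qquad\Phi=\sqrt{\tau_+\tau_-}\,/d\ge1.$$

The potential $\Phi$ is scale invariant, and $\kappa(J)^\theta\le d\Phi$.

Work in an eigenbasis where $S=\operatorname{diag}(S_1,S_2)$ and $S_1$ holds the $k$ smallest eigenvalues. Put $\pi_\pm=\operatorname{tr}S_1^{\pm\theta}/\tau_\pm$ and $\epsilon=k/d\le1/100$. Then $\pi_+\le\epsilon\le\pi_-$.

Let $W,W'$ be the next two weight matrices. Draw an independent Haar matrix $O\in O(k)\times O(m)$ and put $X=WJS^{-1/2}O^\top$. This matrix is standard Gaussian and independent of $(J,O)$. Choose the slopes from $(X,W')$ as above. Up to scale, the new Gram matrix is

$$S'=\alpha_2^{-1}S^{1/2}O^\top MOS^{1/2}.$$

Averaging over $O$ turns $O^\top MO$ into $\operatorname{diag}(\alpha_1I,\alpha_2I)$, and its inverse into $\operatorname{diag}(\beta_1I,\beta_2I)$. Apply Jensen's inequality to $\operatorname{tr}(\cdot)^\theta$ at $S'$ and at $S'^{-1}$, and then use (8). Conditionally on $J$,

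$$\mathbb E\tau_+'\le\tau_+(1+5\pi_+),\qquad\mathbb E\tau_-'\le\tau_-(1+\epsilon/8-\pi_-/4)\le\tau_-(1-\pi_-/8).$$

Cauchy–Schwarz and AM–GM give

$$\mathbb E\Phi'\le\Phi\,(1+\tfrac52\pi_+-\tfrac1{16}\pi_-).$$

If $\pi_-\ge1/2$, this is at most $(1-\epsilon/16)\Phi$. Otherwise let $\sigma$ be the largest eigenvalue of $S_1$. Then $\tau_-\le2\operatorname{tr}S_2^{-\theta}\le2d\sigma^{-\theta}$, so

$$\pi_+\le k\sigma^\theta/\tau_+\le2\epsilon/\Phi^2.$$

In both cases $\mathbb E\Phi'\le(1-\epsilon/16)\Phi+5\epsilon$. By induction, $\mathbb E\Phi\le80$ after every block. Markov's inequality finishes the proof. □

### A.4 Proof of Proposition 2

The case $n=1$ is trivial. Give the weights variance $1/n$. For an invertible $n\times n$ matrix with singular values $s_i$, define

$$\operatorname{sp}(B)=\sum_i|\ln s_i(B)|.$$

By majorization, $\operatorname{sp}(AB)\le\operatorname{sp}(A)+\operatorname{sp}(B)$. Also $\operatorname{sp}(B^{-\top})=\operatorname{sp}(B)\ge\ln\kappa(B)$. A weight matrix satisfies $\operatorname{sp}(W)\le\|W\|_F^2-\ln|\det W|$. Its QR factorization therefore gives $\mathbb E\operatorname{sp}(W)\le Cn$, as well as a finite exponential moment.

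Fix a power of two $\tau<1$, to be chosen below. Let $J$ be the current product and $W,W'$ the next weights. If $\operatorname{sp}(J)<n\ln(1/\tau)$, use unit slopes. Otherwise $\|J\|\ge1/\tau$ or $\|J^{-1}\|\ge1/\tau$.

**Exact slopes.** Suppose $\|J\|\ge1/\tau$, with top left singular vector $u$. Let $g,g'$ be the unit vectors along $Wu$ and $W'^{-1}e_1$. Put $D=\operatorname{diag}(g'_i/g_i)$ and $B=W'DW$, so that $Bu$ is parallel to $e_1$.

Both $g$ and $g'$ are uniform on the sphere, so $\ln|\sqrt n\,g_i|$ and $\ln|\sqrt n\,g'_i|$ have bounded absolute means. Consequently

$$\xi=\operatorname{sp}(W)+\operatorname{sp}(D)+\operatorname{sp}(W')$$

has mean at most $C_1n$ and a finite exponential moment. Its law does not depend on $J$.

Let $D'=I-(1-\tau)e_1e_1^\top$ and $T=I-(1-\tau)uu^\top$. In orthonormal bases starting with $u$ for the domain and $e_1$ for the range,

$$B=\begin{pmatrix}\beta&w^\top\\0&B_*\end{pmatrix},\qquad B_\tau:=D'BT^{-1}=\begin{pmatrix}\beta&\tau w^\top\\0&B_*\end{pmatrix}.$$

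Replacing $w$ by $-w$ preserves the norm of $B$, so convexity gives $\|B_\tau\|\le\|B\|$. The shear $B_\tau B^{-1}$ has singular values $s,1,\dots,1,1/s$, with $s\le\kappa(B)$. Hence $\operatorname{sp}(B_\tau)\le3\xi$.

The matrix $T$ multiplies the top singular value of $J$ by $\tau$ and fixes the others. Since $D'BJ=B_\tau TJ$,

$$\operatorname{sp}(D'W'DWJ)\le\operatorname{sp}(J)-\ln(1/\tau)+3\xi.\tag{9}$$

If instead $\|J^{-1}\|\ge1/\tau$, apply the construction to $J^{-\top},W^{-\top},W'^{-\top}$ and invert the two diagonal matrices. The vectors $g,g'$ are again uniform, so the same bounds hold.

**Rounding.** If $\xi>2C_1n$, use unit slopes, which increase $\operatorname{sp}$ by at most $\xi$. Otherwise the entries of $D$ have modulus between $e^{-2C_1n}$ and $e^{2C_1n}$, and $\kappa(W')\le e^{2C_1n}$.

Round these entries to multiples of $2^{-p}$, obtaining $(I+E)D$ with $\|E\|\le2^{-p}e^{2C_1n}$. This multiplies the product in (9) on the left by $I+D'W'E(D'W')^{-1}$. If $2^p\ge2e^{4C_1n}/\tau$, that factor is within $1/2$ of $I$ and adds at most $n$ to $\operatorname{sp}$.

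**Drift.** Whenever $\operatorname{sp}(J)\ge n\ln(1/\tau)$, its increment is thus at most

$$3\xi+n-\ln(1/\tau)\,\mathbf 1\{\xi\le2C_1n\}.$$

The indicator has mean at least $1/2$. Choose $\ln(1/\tau)$ between $(6C_1+3)n$ and $(6C_1+4)n$. The displayed bound then has negative mean, and $p\le Cn$ suffices.

This bound has one of two fixed laws, each with a finite exponential moment. So there are $\vartheta>0$, $q<1$ and $A_n<\infty$, depending only on $n$, such that in all cases the next product $J'$ satisfies

$$\mathbb E[e^{\vartheta\operatorname{sp}(J')}\mid J]\le q\,e^{\vartheta\operatorname{sp}(J)}+A_n.$$

Hence $\operatorname{sp}(J)$, and with it $\kappa(J)$, is bounded in probability. All slopes used are multiples of $2^{-p}$ with modulus below $2^p$. Multiplying them by $2^p$ puts them in $\mathcal P_{p,1}$ without changing $\kappa$. □

### A.5 Proof of Proposition 3

Fix $\delta>0$, and choose $\Lambda$ with $\mathbb P(\Delta_L>\Lambda)\le\delta$ for all $L$. Let $\mathcal C$ be the compact set of pairs $(J,R)$ of $n\times d$ matrices with norm one and condition number at most $\Lambda$.

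**A programmable window.** For each pair in $\mathcal C$ there is a matrix $g$, with $|\det g|=1$, such that $R^\top gJ$ is a positive multiple of $A$. To find it, choose an invertible map sending $J$ to $R(R^\top R)^{-1}A$ and rescale. By compactness, finitely many such $g$ serve all pairs to normalized error below $\varepsilon$.

Let $\Sigma=\operatorname{diag}(-1,1,\dots,1)$. Every elementary shear is a product of two conjugates of $\Sigma$, so every matrix of determinant $\pm1$ is a product of such conjugates. Concatenate factorizations of the finitely many $g$ into one list $U_j\Sigma U_j^{-1}$, for $1\le j\le q$. Consider the consecutive weights

$$U_1^{-1},\quad U_2^{-1}U_1,\quad\dots,\quad U_q^{-1}U_{q-1},\quad U_q.$$

Taking each intervening diagonal matrix to be $I$ or $\Sigma$ realizes any one of the matrices $g$.

Call a window of $q+1$ weights *favorable* if, for every pair in $\mathcal C$, some such choice achieves normalized error below $\varepsilon$. Compactness of $\mathcal C$ makes this an open condition, and we have shown it is nonempty. A Gaussian window is therefore favorable with some probability $\eta>0$.

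**Joining the two ends.** Place $N$ disjoint windows among $W_2,\dots,W_{L-1}$, with $N\to\infty$ as $L\to\infty$. For the window $W_{\ell+1},\dots,W_{\ell+q+1}$, choose slopes minimizing the condition numbers of

$$J=D_\ell W_\ell\cdots D_1W_1,\qquad R=D_{\ell+q+1}W_{\ell+q+2}^\top\cdots D_{L-1}W_L^\top\binom{I_d}{0}.$$

Each minimum has the law of (1) at some depth, and both are independent of the window. Call the window *blocked* if either minimum exceeds $\Lambda$.

The expected number of favorable blocked windows is at most $2\delta\eta N$. With probability at least $1-4\delta$, there are fewer than $\eta N/2$ of them. With probability $1-o(1)$, there are at least $\eta N/2$ favorable windows in all. When both events hold, some favorable window is not blocked.

Use that window, and let $D_L$ keep the first $d$ channels and zero the rest. The resulting product has the required form. Since $\delta$ was arbitrary, the probability tends to one. Taking $A=I$ gives $\Delta_L\to1$ in probability. □
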